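# A SHORT PROOF OF TAMURA'S THEOREM ON THE OPTIMAL GROWTH RATE UNDER FIXED AND PROPORTIONAL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Black–Scholes market with one riskless asset and $d$ risky assets, without borrowing or short selling. Each trade incurs proportional costs and a fee equal to a fixed fraction of wealth. Tamura (2008) showed that the normalized discounted value functions converge uniformly, along a subsequence, to a weak solution of an ergodic quasivariational inequality (QVI), and that this solution yields a strategy of maximal long-run growth. We give a short proof, based on a comparison with the equally weighted buy-and-hold portfolio. The only result quoted from control theory is the classical theorem on discounted optimal stopping. The proof does not require distinct drifts or a nondegenerate volatility matrix. If the investor may cease trading, it also covers the case in which buying and holding one asset is optimal.

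*Keywords:* Growth-optimal portfolio; transaction cost; quasivariational inequality; vanishing discount

2020 Mathematics Subject Classification: Primary 91G10; Secondary 93E20; 49N25

## 1. Introduction

In Merton's frictionless model [8], an investor with logarithmic utility trades continuously to keep the portfolio proportions constant. Transaction costs rule this out. The long-run growth rate under proportional costs was maximized by Taksar *et al.* [17] for one risky asset and by Akian *et al.* [1] for several. Morton and Pliska [9] instead charged a fixed fraction of wealth at each trade, which leads to impulse control; see also Nagai [10].

With both kinds of cost, Bielecki and Pliska [3] obtained an optimal strategy on the assumption that the associated QVI has a suitable solution. Tamura [18] and Irle and Sass [6] solved the problem for one risky asset.

Tamura [19] then treated $d$ risky assets. His main result [19, Theorems 4.2 and 5.1] has two parts. First, as the discount rate vanishes, the normalized discounted values converge uniformly along a subsequence to a weak solution of the ergodic QVI. Second, it is optimal to trade when this solution meets its obstacle, and the constant in the QVI is the optimal growth rate in excess of the interest rate. He assumes that

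- the covariance matrix is positive definite;
- the drifts of the discounted log-prices are nonzero and pairwise distinct;
- the limiting growth rate exceeds that of every single asset.

Later work addresses neighbouring problems. Duncan *et al.* [5] impose a diversification constraint. Jelito and Stettner [7] consider proportional costs with trading at exogenous times. The general existence theorems of Palczewski and Stettner [11] and Stettner [16] assume a unique invariant measure, whereas here every vertex of the simplex of proportions is absorbing.

In this paper we prove both parts of Tamura's result (Theorems 4.1 and 5.1) without these three assumptions. Trading times are allowed to be infinite, and we show that they are finite under the third assumption.

The main difficulty is to show that the discounted values are equicontinuous up to the boundary of the simplex. In [19] this rests on transience estimates, which bound the waiting time for the next trade. We observe that the length of the wait is irrelevant. Two nearby portfolios can separate only when they fall far behind the best asset. An optimal investor is unlikely to let this happen before trading, because a bounded cost buys the equally weighted portfolio, which never trails the best asset by more than a factor $d+1$.

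A second saving comes from passing to the limit in the martingale form of the QVI. This form gives the optimal strategy directly, and it gives the weak form by mollification. We therefore need none of the following ingredients of [19]: the undiscounted stopping problem, the existence theory for variational inequalities, penalization, weak compactness in Sobolev spaces, the generalized Itô formula, and the a priori comparison of discounted and long-run values.

The remaining ideas are known. The vanishing discount method for impulse control goes back to Robin [15], and iterated stopping is classical [2], [14]. From [19] we keep the coupling of two initial states up to an auxiliary stopping time, the use of the Arzelà–Ascoli theorem on the simplex, and the verification argument. The scalar equation for the cost in Lemma 2.1 appears in [13, Lemma 2.1] and [7, Lemma 3.1]. The bound for the equally weighted portfolio is familiar from the theory of universal portfolios [4].

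Section 2 sets up the problem. Section 3 proves the equicontinuity estimate. The ergodic QVI is solved in Section 4, and the optimal strategy is obtained in Section 5.

## 2. Formulation of the problem

Let $W$ be a $d$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Asset $0$ earns interest at rate $r$, and the risky prices satisfy
$$dS^i_t=S^i_t\{b^i\,dt+(\sigma\,dW_t)^i\},\qquad 1\le i\le d,$$
where $r$, the vector $b$, and the matrix $\sigma$ are arbitrary constants. Put
$$\beta^i=b^i-r-\tfrac12(\sigma\sigma^\top)^{ii},\qquad \bar\beta=\max\{0,\beta^1,\dots,\beta^d\}.$$
The discounted prices, normalized to start at $1$, are
$$Z^0_t=1,\qquad Z^i_t=\exp\{\beta^it+(\sigma W_t)^i\}.$$
We write $|x|=\sum_i|x^i|$ for vectors and $\|\cdot\|$ for the supremum norm of functions. Portfolio proportions lie in the compact simplex
$$\Delta=\{h=(h^0,\dots,h^d): h^i\ge0,\ |h|=1\}.$$

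### 2.1. Transaction costs

Fix $0\le\lambda_i,\mu_i<1$ and $0<c_0<1$, and set $k=-\log(1-c_0)>0$. A trade transfers an amount $\eta^i\in\mathbb R$ from asset $0$ to each risky asset $i$. The commission
$$\tilde C(\eta)=\sum_{i=1}^d(\lambda_i\eta^i_++\mu_i\eta^i_-)$$
is paid from asset $0$, and all holdings are then multiplied by $1-c_0$. Holdings must remain nonnegative.

**Lemma 2.1.** *For any positive wealth and any $h,g\in\Delta$, exactly one trade changes the proportions from $h$ to $g$. It multiplies wealth by a factor $e^{C(h,g)}$. There is a constant $K$ such that $C$ is $K$-Lipschitz in each variable and, for all $h,g,p\in\Delta$,*
$$-K\le C(h,g)\le-k,\qquad C(h,g)+C(g,p)\le C(h,p)-k.\tag{2.1}$$

*Proof.* By homogeneity we may take wealth $1$. Extend $\tilde C$ to $\mathbb R^{d+1}$ by ignoring coordinate $0$. It is nonnegative, sublinear, and Lipschitz with constant $\kappa=\max_i(\lambda_i\vee\mu_i)<1$. The holdings before the fixed fee equal $ag$ if and only if $\eta^i=ag^i-h^i$ and
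$$a+\tilde C(ag-h)=1.\tag{2.2}$$
The left-hand side increases in $a$ with slope between $1-\kappa$ and $2$. It is at most $\kappa$ at $a=0$ and at least $1$ at $a=1$. Hence there is a unique root $a(h,g)$, which lies in $[(1-\kappa)/2,1]$ and is $(1-\kappa)^{-1}$-Lipschitz in each variable. Thus $C=\log a-k$ is bounded, Lipschitz, and at most $-k$.

For $a=a(h,g)$ and $a'=a(g,p)$, sublinearity gives
$$aa'+\tilde C(aa'p-h)\le a\{a'+\tilde C(a'p-g)\}+\tilde C(ag-h)=1.$$
Therefore $aa'\le a(h,p)$, which is the last inequality in (2.1). ∎

### 2.2. The growth rate

Without trading, unit wealth with initial proportions $h$ has discounted value $|hZ_t|$ and proportions
$$h_t=hZ_t/|hZ_t|,$$
where the product is taken componentwise. Likewise $g_t$ denotes the process started from $g$ and driven by the same $Z$. This is a Feller process on $\Delta$ with continuous paths. By Itô's formula,
$$\log|hZ_t|=\int_0^tf(h_s)\,ds+\sum_{i=1}^d\int_0^th^i_s(\sigma\,dW_s)^i,\tag{2.3}$$
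where
$$f(h)=\sum_{i=1}^d(b^i-r)h^i-\frac12\sum_{i,j=1}^d(\sigma\sigma^\top)^{ij}h^ih^j.$$

By Lemma 2.1, a trade may be specified by its target proportions.

**Definition 2.1.** An *admissible strategy* consists of stopping times $0\le\tau_1\le\tau_2\le\cdots\le\infty$ and $\mathcal F_{\tau_n}$-measurable targets $p_n\in\Delta$ such that, almost surely, $\tau_n\to\infty$ and $\tau_n<\tau_{n+1}$ whenever $\tau_n<\infty$.

Let $V_t$ and $H_t$ be the resulting wealth and proportions, with $H_{0-}=h$. By (2.3) and Lemma 2.1, the growth rate is
$$J:=\liminf_{T\to\infty}\frac{\mathrm E[\log V_T]}T
=r+\liminf_{T\to\infty}\frac1T\,\mathrm E\bigg[\int_0^Tf(H_s)\,ds+\sum_{\tau_n\le T}C(H_{\tau_n-},p_n)\bigg].\tag{2.4}$$
Let $\rho$ be the supremum of $J$ over admissible strategies. Requiring $\tau_n\to\infty$ loses nothing, since otherwise the last expression is $-\infty$.

### 2.3. Logarithmic coordinates

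Following [10] and [19], identify $\mathbb R^d$ with the interior of $\Delta$ through
$$\phi(y)=\frac{(1,e^{y^1},\dots,e^{y^d})}{1+e^{y^1}+\dots+e^{y^d}}.$$
This map is $1$-Lipschitz, since $|\partial_j\phi|=2\phi^j(1-\phi^j)$. If $h=\phi(y)$, then $h_t=\phi(y_t)$, where $y_t=y+\beta t+\sigma W_t$. The generator of $y_t$ is
$$L=\frac12\sum_{i,j}(\sigma\sigma^\top)^{ij}\partial_i\partial_j+\sum_i\beta^i\partial_i.$$

## 3. Optimal stopping with a discount factor

For $\alpha>0$ and a continuous function $\Psi$ on $\Delta$, define
$$\mathcal S_\alpha\Psi(h)=\sup_\tau\mathrm E\bigg[\int_0^\tau e^{-\alpha s}f(h_s)\,ds+e^{-\alpha\tau}\Psi(h_\tau)\bigg].$$
The supremum is over stopping times, and the last term is $0$ when $\tau=\infty$. We quote the basic theorem of discounted optimal stopping, which holds for every Feller process on a compact metric space; see [14] or [12, Section 2].

**Theorem 3.1.** *The function $u=\mathcal S_\alpha\Psi$ is continuous and $u\ge\Psi$. For every $h\in\Delta$, the process*
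$$Y_t=e^{-\alpha t}u(h_t)+\int_0^te^{-\alpha s}f(h_s)\,ds$$
*is a bounded supermartingale. Stopped at $\inf\{t\ge0:u(h_t)=\Psi(h_t)\}$, it is a martingale.*

### 3.1. The discounted equation

For a bounded function $u$ on $\Delta$, put
$$\mathcal Mu(h)=\sup_{g\in\Delta}\{u(g)+C(h,g)\}.$$
Clearly $\|\mathcal Mu-\mathcal Mv\|\le\|u-v\|$. Lemma 2.1 gives
$$|\mathcal Mu(h)-\mathcal Mu(g)|\le K|h-g|,\qquad\text{and}\qquad |u(h)-u(g)|\le K\ \text{ if }u\ge\mathcal Mu.\tag{3.1}$$
For continuous $u$, define the contact time
$$\tau_u(h)=\inf\{t\ge0:u(h_t)=\mathcal Mu(h_t)\}.$$

**Lemma 3.1.** *For each $\alpha>0$, there is a continuous function $u_\alpha$ on $\Delta$ with $u_\alpha=\mathcal S_\alpha\mathcal Mu_\alpha$ and $\alpha\|u_\alpha\|\le\|f\|$.*

*Proof.* The monotone operator $\mathcal S_\alpha\mathcal M$ preserves the set $\{u:\alpha\|u\|\le\|f\|\}$. The upper bound follows from $C\le0$, and the lower bound from the choice $\tau=\infty$. Its iterates, started at the constant $-\|f\|/\alpha$, therefore increase to some $u_\alpha$ in this set. By interchange of suprema and monotone convergence, $u_\alpha$ is a fixed point. It is continuous by (3.1) and Theorem 3.1. ∎

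### 3.2. Estimates independent of the discount factor

The next theorem is the main step of the proof.

**Theorem 3.2.** *Let $\alpha>0$ and $0<\varepsilon\le\frac12$. If $h,g\in\Delta$ and $|h-g|\le\varepsilon^2$, then*
$$|u_\alpha(h)-u_\alpha(g)|\le2(1+K)\varepsilon+K\,\frac{2K+\log(d+1)}{\log(1/\varepsilon)}.\tag{3.2}$$
*Moreover, $u_\alpha\circ\phi$ is $(2+K)$-Lipschitz on $\mathbb R^d$.*

*Proof.* Write $u=u_\alpha$, fix $h$, and let $\tau=\tau_u(h)$. Let $T$ be an exponential time of rate $\alpha$, independent of $\mathcal F_\infty$. For any $p\in\Delta$ and any stopping time $\theta\le\tau$, Theorem 3.1 and (2.3) give
$$u(p)\ge\mathrm E\bigg[\int_0^\theta e^{-\alpha s}f(p_s)\,ds+e^{-\alpha\theta}u(p_\theta)\bigg]
=\mathrm E\big[\log|pZ_{\theta\wedge T}|+u(p_\theta)1_{\{\theta<T\}}\big],$$
with equality when $p=h$. Here $p_s=pZ_s/|pZ_s|$, and the stochastic integral in (2.3) has mean zero because $\mathrm E[T]<\infty$. Subtracting, we obtain
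$$u(h)-u(p)\le\mathrm E\bigg[\log\frac{|hZ_{\theta\wedge T}|}{|pZ_{\theta\wedge T}|}+\{u(h_\theta)-u(p_\theta)\}1_{\{\theta<T\}}\bigg].\tag{3.3}$$
Let $Z^*_t=\max_{0\le i\le d}Z^i_t$. We apply (3.3) to two choices of $p$, using
$$\nu=\inf\{t\ge0:|hZ_t|\le\varepsilon Z^*_t\},\qquad\theta=\nu\wedge\tau,\qquad A=\{\nu<\tau\wedge T\}.$$

*First take $p=(1,\dots,1)/(d+1)$.* Since $|hZ_t|\le Z^*_t\le(d+1)|pZ_t|$, the logarithm in (3.3) is at most $\log(d+1)+1_A\log\varepsilon$. Bounding both differences of $u$ by (3.1), we find that
$$-K\le\log(d+1)+\mathrm P(A)\log\varepsilon+K.$$
That is,
$$\mathrm P(A)\le\frac{2K+\log(d+1)}{\log(1/\varepsilon)}.\tag{3.4}$$

*Next take $p=g$.* The paths are continuous and $|hZ_0|=Z_0^*$, so for $t\le\nu$ we have
$$|hZ_t-gZ_t|\le\varepsilon^2Z^*_t\le\varepsilon|hZ_t|.$$
Hence the logarithm in (3.3) is at most $-\log(1-\varepsilon)\le2\varepsilon$. Also $|h_t-g_t|\le2|hZ_t-gZ_t|/|hZ_t|\le2\varepsilon$ for $t\le\nu$. On $\{\theta<T\}\setminus A$ we have $\theta=\tau$, so that
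$$u(h_\theta)-u(g_\theta)\le\mathcal Mu(h_\theta)-\mathcal Mu(g_\theta)\le2K\varepsilon.$$
On $A$ this difference is at most $K$. Thus
$$u(h)-u(g)\le2\varepsilon+2K\varepsilon+K\,\mathrm P(A).$$
Inserting (3.4) and exchanging $h$ and $g$ proves (3.2).

For the last assertion, apply (3.3) with $h=\phi(y)$, $p=\phi(y')$, and $\theta=\tau$. Since $h^i\le e^{2|y-y'|}p^i$ for all $i$, the logarithm is at most $2|y-y'|$. Since $y_t-y'_t=y-y'$, on $\{\tau<T\}$ we have
$$u(h_\tau)-u(p_\tau)\le\mathcal Mu(h_\tau)-\mathcal Mu(p_\tau)\le K|y-y'|.\qquad∎$$

## 4. The ergodic QVI

Let $m$ be a positive $C^1$ function on $\mathbb R^d$ with $m^2$ integrable and $|\nabla m|/m$ bounded. Put
$$(u,w)=\int uw\,m^2\,dy,\qquad \mathcal H=\{w: w,\nabla w\in L^2(m^2\,dy)\}.$$
The bilinear form of $-L$ on $\mathcal H$ is
$$\mathcal E(u,w)=\frac12\int(\nabla u)^\top\sigma\sigma^\top\nabla(wm^2)\,dy-(\beta^\top\nabla u,w).$$
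The space $W^{1,2,\gamma}$ and the form $\mathcal E_0$ of [19] correspond to
$$m(y)=\exp\{-\gamma(1+y^\top(\sigma\sigma^\top)^{-1}y)^{1/2}\},\qquad\gamma>0.$$
(We have corrected misprints in the displays for the generator and its form in [19, Section 3.1].)

Functions on $\Delta$ are regarded as functions on $\mathbb R^d$ through $\phi$. For continuous $u$, restricting the supremum in $\mathcal Mu$ to interior targets, as in [19], does not change its value.

**Definition 4.1.** Let $u$ and $F$ be continuous on $\Delta$, with $u\ge\mathcal Mu$.

(a) We call $u$ a *weak solution of the QVI with source $F$* if $u\in\mathcal H$ and
$$\mathcal E(u,w-u)\ge(F,w-u)\quad\text{for all }w\in\mathcal H\text{ with }w\ge\mathcal Mu.\tag{4.1}$$

(b) We call $u$ a *martingale solution with source $F$* if, for every $h\in\Delta$,
$$N_t=u(h_t)+\int_0^tF(h_s)\,ds\tag{4.2}$$
is a supermartingale and $N_{t\wedge\tau_u(h)}$ is a martingale.

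The *ergodic QVI* for a pair $(u,l)$, with $l\in\mathbb R$, is (4.1) with $F=f-l$.

**Lemma 4.1.** *If $u$ is a martingale solution and $u\circ\phi$ is Lipschitz, then $u$ is a weak solution with the same source.*

*Proof.* We work on $\mathbb R^d$. Being bounded and Lipschitz, $u$ lies in $\mathcal H$. Let $u^\varepsilon$ and $F^\varepsilon$ be the convolutions of $u$ and $F$ with a standard mollifier supported in $\{|z|\le\varepsilon\}$. Put
$$q^\varepsilon=-Lu^\varepsilon-F^\varepsilon,\qquad\Gamma=\{y:u(y)=\mathcal Mu(y)\}.$$

The process started from $y-z$ is $y_t-z$. Averaging (4.2) over $z$ therefore shows that
$$u^\varepsilon(y_t)+\int_0^tF^\varepsilon(y_s)\,ds$$
is a supermartingale, and a martingale until $y_t$ comes within distance $\varepsilon$ of $\Gamma$. By Itô's formula its drift is $-q^\varepsilon(y_t)$. Hence $q^\varepsilon\ge0$ everywhere, and $q^\varepsilon(y)=0$ when $\operatorname{dist}(y,\Gamma)>\varepsilon$.

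Integration by parts gives
$$\mathcal E(u^\varepsilon,\psi)-(F^\varepsilon,\psi)=(q^\varepsilon,\psi),\qquad\psi\in\mathcal H.$$
The choice $\psi=1$ shows that $(q^\varepsilon,1)$ is bounded uniformly in $\varepsilon$.

Now let $w\in\mathcal H$ with $w\ge\mathcal Mu$. The function $u-\mathcal Mu$ is uniformly continuous on $\mathbb R^d$; let $\omega$ be its modulus of continuity. Wherever $q^\varepsilon\ne0$, we have $w-u\ge\mathcal Mu-u\ge-\omega(\varepsilon)$. Therefore
$$\mathcal E(u^\varepsilon,w-u)-(F^\varepsilon,w-u)\ge-\omega(\varepsilon)\,(q^\varepsilon,1).$$
As $\varepsilon\to0$, the right-hand side tends to $0$, while $\nabla u^\varepsilon\to\nabla u$ and $F^\varepsilon\to F$ boundedly almost everywhere. This proves (4.1). ∎

### 4.1. Vanishing discount and existence of a solution

The function $u_\alpha$ is a martingale solution with source $f-\alpha u_\alpha$, because the processes in (4.2) and Theorem 3.1 are related by $dN_t=e^{\alpha t}\,dY_t$. By Theorem 3.2 and Lemma 4.1, it is also a weak solution with this source. That is the discounted QVI by which $u_\alpha$ is defined in [19], so our notation agrees with the notation there. Set
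$$v_\alpha=u_\alpha-\min u_\alpha,\qquad l_\alpha=\alpha\min u_\alpha.$$

**Theorem 4.1.** *Every sequence of discount rates tending to $0$ has a subsequence $(\alpha_j)$ such that $l_{\alpha_j}$ converges to some $\bar l\in\mathbb R$ and $v_{\alpha_j}$ converges to some $\bar v$ uniformly on $\Delta$, and hence in $L^\infty(\mathbb R^d)$. The function $\bar v\circ\phi$ is bounded and Lipschitz, and $\bar v$ is both a martingale solution and a weak solution with source $f-\bar l$. In particular, $(\bar v,\bar l)$ solves the ergodic QVI.*

*Proof.* We have $0\le v_\alpha\le K$ by (3.1), and $|l_\alpha|\le\|f\|$ by Lemma 3.1. Theorem 3.2 and the Arzelà–Ascoli theorem give the subsequence. The Lipschitz bound and the inequality $v_\alpha\ge\mathcal Mv_\alpha$ pass to the limit.

Each $v_\alpha$ is a martingale solution with source $f-l_\alpha-\alpha v_\alpha$. Along the subsequence, the corresponding processes (4.2) converge, uniformly on $[0,T]\times\Omega$ for every $T$, to
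$$N_t=\bar v(h_t)+\int_0^t(f(h_s)-\bar l)\,ds.$$
Hence $N$ is a supermartingale.

Let $\theta_\varepsilon=\inf\{t\ge0:(\bar v-\mathcal M\bar v)(h_t)\le\varepsilon\}$. Once $2\|v_{\alpha_j}-\bar v\|\le\varepsilon$, this time is no later than the contact time of $v_{\alpha_j}$. Thus $N_{t\wedge\theta_\varepsilon}$ is a martingale. By continuity, $\theta_\varepsilon\uparrow\tau_{\bar v}(h)$ as $\varepsilon\downarrow0$. Bounded convergence now shows that $\bar v$ is a martingale solution, and Lemma 4.1 shows that it is a weak solution. ∎

## 5. Construction of an optimal strategy

Fix any pair $(\bar v,\bar l)$ from Theorem 4.1, an initial state $h\in\Delta$, and $0\le\delta<k$. Starting from $\hat\tau_0=0$, let the portfolio evolve without trading until
$$\hat\tau_n=\inf\{t>\hat\tau_{n-1}:\bar v(H_{t-})=\mathcal M\bar v(H_{t-})\}.\tag{5.1}$$
If this time is finite, trade to any $\mathcal F_{\hat\tau_n}$-measurable target $\hat p_n$ satisfying
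$$\bar v(\hat p_n)+C(H_{\hat\tau_n-},\hat p_n)\ge\mathcal M\bar v(H_{\hat\tau_n-})-\delta2^{-n}.\tag{5.2}$$
Such targets exist. For $\delta>0$, take the first suitable point of a fixed dense sequence in the interior of $\Delta$. For $\delta=0$, take the lexicographically smallest maximizer. The strategies of [19, Theorem 5.1] are of this form, with $\delta>0$ and interior targets.

**Theorem 5.1.** *Every strategy given by (5.1) and (5.2) is admissible and optimal, and*
$$\rho=r+\bar l,\qquad\bar l=\lim_{\alpha\to0}l_\alpha\ge\bar\beta.$$
*If $\bar l>\bar\beta$, then $\mathrm E[\hat\tau_n]<\infty$ for all $n$. If $\bar l=\bar\beta$, then buying and holding an asset of maximal growth rate is also optimal.*

*Proof.* For a strategy $(\tau_n,p_n)$, put
$$G_t=\bar v(H_t)+\int_0^t(f(H_s)-\bar l)\,ds+\sum_{\tau_n\le t}C(H_{\tau_n-},p_n),\qquad G_{0-}=\bar v(h).$$

*Upper bound.* Consider an admissible strategy. By the strong Markov property, between trades $G$ has the increments of the supermartingale $N$ started from the latest target. Its jumps are nonpositive because $\bar v\ge\mathcal M\bar v$. Optional sampling gives $\mathrm E[G_{\tau_n\wedge T}]\le\bar v(h)$.

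Let $n\to\infty$, using bounded convergence for the first two terms of $G$ and monotone convergence for the sum. We obtain $\mathrm E[G_T]\le\bar v(h)$. Since $\bar v$ is bounded, (2.4) gives $J\le r+\bar l$.

*Admissibility and optimality.* Now use (5.1) and (5.2), and write $x=H_{\hat\tau_n-}$. By (2.1) and (5.2),
$$\mathcal M\bar v(\hat p_n)+C(x,\hat p_n)\le\mathcal M\bar v(x)-k<\bar v(\hat p_n)+C(x,\hat p_n).$$
So $\hat p_n$ lies outside the closed set $\{\bar v=\mathcal M\bar v\}$, and $\hat\tau_n<\hat\tau_{n+1}$ whenever $\hat\tau_n<\infty$.

Between these trades $G$ is a martingale. For the first interval, the use of $t>0$ in (5.1) instead of $t\ge0$ is harmless: $N$ is a martingale from any time $s>0$ until the first contact at or after $s$, and we let $s\downarrow0$. Since $\bar v(x)=\mathcal M\bar v(x)$, the $n$th jump of $G$ is at least $-\delta2^{-n}$. Together with $C\le-k$, this yields
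$$\bar v(h)-\delta\le\mathrm E[G_{\hat\tau_n\wedge T}]\le K+T\|f-\bar l\|-nk\,\mathrm P(\hat\tau_n\le T).$$
Thus $\mathrm P(\hat\tau_n\le T)\to0$ for every $T$, and the strategy is admissible. Letting $n\to\infty$ as before gives $\mathrm E[G_T]\ge\bar v(h)-\delta$. Hence $J=r+\bar l=\rho$.

It follows that every limit point of the bounded family $(l_\alpha)$ as $\alpha\to0$ equals $\rho-r$, so $l_\alpha\to\bar l$. Buying and holding an asset of maximal growth rate gives $J=r+\bar\beta$. Therefore $\bar l\ge\bar\beta$, and that strategy is optimal in the case of equality.

*Finiteness of the trading times.* Suppose that $\bar l>\bar\beta$, and let $\theta=\hat\tau_1\wedge T$. The martingale property, (2.3), and the bound $\log|hZ_t|\le\bar\beta t+|\sigma W_t|$ give
$$\bar l\,\mathrm E[\theta]-K\le\mathrm E[\log|hZ_\theta|]\le\bar\beta\,\mathrm E[\theta]+c\sqrt{\mathrm E[\theta]},$$
where $c$ depends only on $\sigma$. Hence $\mathrm E[\theta]$ is bounded independently of $T$ and $h$, and so is $\mathrm E[\hat\tau_1]$. By the strong Markov property, the same bound holds for the mean of each later waiting time. ∎
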